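\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, parskip, amsthm, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\title{Convergence and mixing times of zig-zag sampling for discrete structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Koskela showed that a zig-zag process can preserve a target with both discrete and continuous variables, by updating the discrete ones at boundary hitting times.
We prove that the process also converges, and bound the time it takes.
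No velocity refreshment is added, and the boundary kernel may be any kernel which preserves the target.
If the partial derivatives of the target are non-zero almost everywhere, then convergence in total variation holds if and only if an explicit weighted graph on the discrete states is connected.
For targets which are log-concave given the discrete variable, the mixing time from a warm start is polynomially related to the inverse conductance of that graph, up to factors polynomial in the dimension and two local parameters.
As applications, we prove convergence of both of Koskela's coalescent samplers, and find regimes of polynomial and of exponential mixing time under the infinite sites model.
\end{abstract}

\section{Introduction}\label{intro}

The zig-zag process \cite{BFR19} is a continuous-time, non-reversible method for sampling from a density $\pi$ on $\R^d$.
A particle at $x$ travels with a velocity $v \in \{-1,1\}^d$, whose $i$th entry changes sign at rate
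\begin{equation}\label{rates}
\lambda_i(x,v) := ( - v_i \partial_i \log \pi(x) )^+ .
\end{equation}
These are the smallest rates for which $\pi$ is stationary.
Any further randomization of the velocity is called refreshment.
It makes the analysis easier, but brings back some of the backtracking which the method is designed to avoid.

Koskela \cite{Kos20} extended the process to targets with an unstructured discrete variable, such as the topology of a phylogenetic tree.
Each discrete value indexes a domain in $\R^d$, which we call a cell, and a kernel $Q$ moves the particle between cells when it meets a boundary.
The main result, \cite[Theorem 1]{Kos20}, gives sufficient conditions for the target to be stationary.
It does not say that the process approaches the target, and \cite[Remark 1]{Kos20} only suggests a reduction of that question to the ergodicity of processes confined to one cell.

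We strengthen stationarity to convergence, and then to a bound on the mixing time.
Both are governed by the \emph{flux graph}, whose edge weights are the equilibrium rates of passage between cells.
Theorem \ref{thm_conv} holds for countably many cells and every stationary choice of $Q$, and shows that under a mild non-degeneracy condition the process converges exactly when this graph is connected.
Theorem \ref{thm_mix} bounds the mixing time from above and below in terms of the conductance of the graph.
Its constants do not depend on the number of cells, and $Q$ enters only through the edge weights.

The closest results on stationarity are the sufficient conditions of \cite{CPWF21, BGRS23}, and the correspondence between invariant densities of a process and of its jump chain in \cite[Theorems 2.12 and 2.13]{GT19}.
The balance condition we use is the natural common form of theirs, and our main contribution lies in the convergence results.
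For those, \cite{BGRS23} allow boundaries but rely on refreshment, while \cite{BRZ19} dispense with refreshment for smooth targets on $\R^d$ without boundaries.
The quantitative bounds of \cite{ADNR21, ADW21, LW22, EGH25} for the zig-zag process also concern smooth targets without a discrete variable, and use refreshment on at least part of the space.

Our proofs borrow several ideas.
Averaging the dissipation over a time window comes from the space-time Poincar\'e method \cite{AAMN24, LW22}, and transporting estimates along trajectories to deal with degenerate collision rates and boundaries is central to \cite{DHHM22}.
Theorem \ref{thm_mix} is modeled on the conductance bounds \cite{SJ89, LS93} and decomposition theorems \cite{MR02, JSTV04} for reversible chains.
The difficulties here are that the rates \eqref{rates} can both vanish and diverge, and that $Q$ need have no regularity, symmetry, or randomness.

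Section \ref{hybrid} states the two theorems, and Section \ref{embedding} describes the zig-zag process on coalescent trees.
Sections \ref{ism} and \ref{fsm} treat the infinite and finite sites models, and Section \ref{discussion} discusses what remains open.
Proofs are collected in the appendix.
Throughout, $C$ denotes a universal constant whose value may change between occurrences.

\section{Convergence on hybrid spaces}\label{hybrid}

Let $\F$ be countable, and for $m \in \F$ let the cell $\Omega_m \subseteq \R^d$ be open and connected.
Connectedness costs nothing, since a cell can be split into its components.
We assume that $\partial \Omega_m$ is locally Lipschitz outside a closed set of corners of surface measure zero, and write $\sigma$ for surface measure and $\n$ for the outward normal.
The target is a probability density $\pi(m,x)$ which is positive and $C^1$ in each cell.
We assume that it extends continuously to non-corner boundary points and that $\nabla \pi$ is integrable near each of them, as is implicit in the integration by parts in \cite{Kos20}.
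We write $\pi(m)$ for the mass of cell $m$, and $\pi_m := \pi(m,\cdot)/\pi(m)$.

A state is a triple $z = (m,x,v)$, and $\tpi(z) := 2^{-d} \pi(m,x)$.
The map $F_i$ changes the sign of $v_i$.
Let $\Gamma^{\pm}$ consist of the states at non-corner boundary points where $\n$ exists and $\pm v \cdot \n > 0$.
Within a cell, the process $(Z_t)_{t \geq 0}$ moves at velocity $v$ and jumps from $z$ to $F_i z$ at rate \eqref{rates}.
On reaching $z \in \Gamma^+$ it jumps to a point of $\Gamma^-$ drawn from a Markov kernel $Q(z,\cdot)$; see \cite[Section 24]{Dav93} for the construction.
Flips and boundary jumps are called events, and the process explodes if infinitely many occur in finite time.
We kill the process if it explodes, meets the boundary outside $\Gamma^+$, or is placed at a state from which the flip rates are not locally integrable.
Its transition kernel is $P_t$, and $\tpi$ is stationary if $\tpi P_t = \tpi$ for all $t$, which rules out killing.

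Define the flux measures
\begin{equation*}
\nu^{\pm}(\rmd z) := \tpi(z) \, | v \cdot \n | \, \sigma(\rmd x) \ \text{ on } \Gamma^{\pm}, \qquad \nu(\rmd z, \rmd z') := \nu^+(\rmd z) Q(z, \rmd z'),
\end{equation*}
where integrals include sums over $m$ and $v$.
We say that $Q$ satisfies \emph{flux balance} if
\begin{equation}\label{balance}
\nu^+ Q = \nu^- .
\end{equation}
Let $\lambda := \sum_i \lambda_i$ and $\Lambda := \int \lambda \, \rmd \tpi + \nu^+(\Gamma^+) \in [0,\infty]$.
Let $q(m,j)$ be the $\nu$-measure of the pairs with $z$ in cell $m$ and $z'$ in cell $j$.
The flux graph joins $m$ and $j$ when $q(m,j) + q(j,m) > 0$, and $\mathcal{C}(m)$ denotes the component of $m$.

\begin{thm}\label{thm_conv}
\textup{(i)} The target $\tpi$ is stationary if and only if \eqref{balance} holds and the process started from $\tpi$ almost surely does not explode.
The second condition follows from the first if $\Lambda < \infty$.

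\textup{(ii)} Suppose that $\tpi$ is stationary, and that
\begin{equation}\label{nondeg}
\partial_i \pi(m,x) \neq 0 \quad \text{for all $i$ and $m$, and almost every $x \in \Omega_m$.}
\end{equation}
Then for $\tpi$-almost every $z = (m,x,v)$,
\begin{equation*}
\lim_{t \to \infty} \| P_t(z,\cdot) - \tpi( \, \cdot \mid \mathcal{C}(m) ) \|_{\mathrm{TV}} = 0 .
\end{equation*}
In particular, the process converges to $\tpi$ from every initial density if and only if the flux graph is connected.
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

\begin{rmk}
Part (i) contains \cite[Theorem 1]{Kos20}.
That theorem assumes a finite expected number of events in bounded time, and two conditions on $Q$.
With $R(m,x,v) := (m,x,-v)$, $a(z) := |v \cdot \n|$, and $\mu := \tpi \, \rmd \sigma$ on $\Gamma^+$, they say that $\mu(\rmd z) Q(z,\rmd z')$ is invariant under $(z,z') \mapsto (Rz', Rz)$, and that $Qa = a$.
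Hence, for $g \geq 0$,
\begin{equation*}
\nu^+ Q g = \iint a(z) g(z') \, \mu(\rmd z) Q(z,\rmd z') = \iint a(z') g(Rz) \, \mu(\rmd z) Q(z,\rmd z') = \nu^- g .
\end{equation*}
Its further assumptions, that $\F$ is finite, that $Q$ has compact support, and that jumps do not point into corners, are not needed.
\end{rmk}

\begin{rmk}
For a target which is analytic in each cell, \eqref{nondeg} only asks that it depend on every coordinate there.
The condition cannot be omitted for even one coordinate.
Take the single cell $(0,1) \times \R$ with $\pi(x) \propto \exp(-x_2^2)$, and let $Q$ move the particle to the opposite side while keeping $x_2$ and $v$.
Then $\tpi$ is stationary, but $v_1$ never changes.
\end{rmk}

We turn to the speed of convergence.
For $H \geq 2$ and $0 < \varepsilon \leq 1/4$, the mixing time from a warm start is
\begin{equation*}
\tmix(H,\varepsilon) := \inf \{ t : \| \mu P_t - \tpi \|_{\mathrm{TV}} \leq \varepsilon \text{ for all probability measures } \mu \leq H \tpi \} .
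\end{equation*}
We assume that there are constants $B$ and $L$, with $BL \geq 1$, such that for every $m \in \F$:
\begin{enumerate}
\item[(A1)] $\Omega_m$ is convex, and $\pi_m$ is log-concave with a covariance matrix of trace at most $L^2$.
\item[(A2)] $\int_{\Omega_m} \| \nabla \pi_m \|_1 \, \rmd x + \int_{\partial \Omega_m} \pi_m \| \n \|_1 \, \rmd \sigma \leq B$.
\item[(A3)] $\zeta_m(\delta) := \pi_m( \min_i | \partial_i \log \pi_m | < \delta ) \leq L \delta$ for all $\delta > 0$.
\end{enumerate}
When $\Omega_m$ is an orthant, the left side of (A2) is twice the mean event rate in the cell.
In general (A2) gives $\Lambda \leq B/2$.
Condition (A3) quantifies \eqref{nondeg}.
No pointwise bound on the gradient or Hessian of $\log \pi$ is imposed.

The flux graph enters through its conductance on sets of mass at least $s$,
\begin{equation*}
\Phi(s) := \inf \Big\{ \frac{1}{\pi(A)} \sum_{m \in A, \, j \notin A} q(m,j) \; : \; A \subset \F, \ s \leq \pi(A) \leq \frac{1}{2} \Big\},
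\end{equation*}
with $\inf \emptyset = \infty$.
For $\kappa \in (0,1]$, we also call the pair $(m,j)$ \emph{$\kappa$-thick} if $q(m,j) \geq \kappa B ( \pi(m) + \pi(j) )$.
When $|\F| \geq 2$, the spectral gap of the thick pairs is
\begin{equation*}
\gamma_{\kappa} := \inf_{c} \frac{1}{2 \Var_{\pi}(c)} \sum_{(m,j) \ \kappa\text{-thick}} q(m,j) ( c(m) - c(j) )^2 ,
\end{equation*}
where $c$ ranges over bounded, non-constant functions on $\F$.

\begin{thm}\label{thm_mix}
Suppose that \textup{(A1)--(A3)} hold, and let $Q$ be any kernel satisfying \eqref{balance}.
Then
\begin{equation}\label{mix_phi}
\frac{1}{4 \Phi(1/H)} \leq \tmix(H,\varepsilon) \leq C d^3 B^3 L^4 \bigg[ \frac{H}{\varepsilon} \Big( 1 + \frac{B}{\Phi( \varepsilon / (2H) )} \Big) \bigg]^{14} .
\end{equation}
If $|\F| \geq 2$, then for every $\kappa \in (0,1]$ we also have
\begin{equation}\label{mix_gap}
\tmix(H,\varepsilon) \leq \frac{ C d^3 (BL)^4 (H/\varepsilon)^8 }{ \kappa^{12} } \cdot \frac{1}{\gamma_{\kappa}} .
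\end{equation}
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

\begin{rmk}
Consider a family of targets for which $d$, $B$, and $L$ grow polynomially in a size parameter, while $|\F|$ is arbitrary.
By \eqref{mix_phi}, the mixing time is polynomial for all polynomial $H$ and $1/\varepsilon$ if and only if $1/\Phi(s)$ is polynomial for all polynomial $1/s$.
Thus the only obstruction to rapid mixing is a bottleneck among the discrete states.
\end{rmk}

\begin{rmk}
The factor $1/\gamma_{\kappa}$ in \eqref{mix_gap} is of the right order.
Let $\F$ be a cycle of length $N$, let $\pi(m,x) = e^{-x}/N$ on $(0,\infty)$, and let $Q$ move to a uniformly chosen neighbor.
We may take $B = 2$, $L = 1$, and $\kappa = 1/16$, and then $1/\gamma_{\kappa}$ has order $N^2$.
Times between boundary hits are independent exponentials of mean 2, so the discrete variable performs a simple random walk, and $\tmix(4,1/4)$ has order $N^2$ as well.
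\end{rmk}

\section{The coalescent as a hybrid target}\label{embedding}

In the $\tau$-space of \cite{GD16}, a tree with $n \geq 3$ labeled leaves is a pair $(E,t)$.
The ranked topology $E$ lists the $n-1$ mergers in order of time, and $t_i > 0$ is the length of the epoch which ends at the $i$th merger.
That epoch has $k_i := n+1-i$ lineages, and the coalescent \cite{Kin82} has density $\exp( - \sum_i \binom{k_i}{2} t_i )$.
The cells are orthants indexed by $E$.
We use the coordinates $x_i := \binom{k_i}{2} t_i$, in which the velocities chosen in \cite{Kos20} are $\pm 1$.

The mutation rate $\theta > 0$ is either fixed, or is one more coordinate with a constant speed.
In the latter case we assume that the posterior is proper, that the prior $\pi_0$ is positive and $C^1$ on $(0,\infty)$ and continuous at $0$, and that $-(\log \pi_0)'$ is bounded above on bounded sets.

For $i \geq 2$, the face $t_i = 0$ is shared by three topologies if merger $i-1$ is a child of merger $i$, and by two otherwise.
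The kernel of \cite{Kos20} flips $v_i$ and selects one of the other topologies on the face uniformly.
This is a nearest neighbor interchange in the first case, and a swap of ranks in the second.
At $t_1 = 0$ and $\theta = 0$ the kernel only flips the relevant velocity.
These transition probabilities are symmetric, so \eqref{balance} holds for any target which is continuous across faces.

There is no explosion if each $-\partial_i \log \pi$ is bounded above on bounded sets.
Indeed, flips from $+1$ to $-1$ then have bounded rates over bounded time intervals, and one of them separates any two other events of the same coordinate.

\section{The infinite sites model}\label{ism}

Under the infinite sites model \cite{Wat75}, mutations fall on the tree at rate $\theta/2$, and the data record which leaves lie below each of the $M$ mutations.
Let $\F$ be the set of ranked topologies consistent with the data.
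If edge $e$ has length $l_e$ and carries $m_e$ mutations, the posterior is proportional to
\begin{equation}\label{ism_post}
\prod_e ( \theta l_e )^{m_e} \exp \Big( - \sum_{i=1}^{n-1} a_i x_i \Big), \qquad a_i := 1 + \frac{\theta}{n-i},
\end{equation}
multiplied by $\pi_0(\theta)$ when $\theta$ is unknown.
Stationarity was shown in \cite[Proposition 1]{Kos20}.

\begin{prop}\label{prop_ism}
For every data set, and for fixed or unknown $\theta$, the zig-zag process converges in total variation to the infinite sites posterior from almost every initial state.
\end{prop}
\begin{proof}
See the appendix.
\end{proof}

For fixed $\theta$, Theorem \ref{thm_mix} applies to all data sets, even though the flip rates diverge as an edge with mutations shrinks.
We call the data \emph{resolved} if they are consistent with only one unranked topology.
There can still be exponentially many rankings.

\begin{prop}\label{prop_mix}
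Let $\theta$ be fixed.
\begin{enumerate}
\item[\textup{(i)}] For every data set, \textup{(A1)--(A3)} hold with $B = 2n(1+\theta)$ and $L = 8n(M+1)$.
\item[\textup{(ii)}] There is a universal $C_0$ such that, if the data are resolved and $\theta \geq C_0 n^{3/2} \sqrt{M+n}$, then $\Phi(s) \geq (2n)^{-1/2}$ for all $s > 0$, and
\begin{equation*}
\tmix(H,\varepsilon) \leq ( n \theta H / \varepsilon )^C .
\end{equation*}
Data drawn from the model meet these conditions with probability at least $1 - C n^3 \log(n) / \theta$.
\item[\textup{(iii)}] For each $\theta$ there are $c_{\theta} > 0$ and resolved data sets with $n = 4$ and arbitrarily large $M$ for which $\tmix(2,1/4) \geq \exp( c_{\theta} M )$.
\end{enumerate}
\end{prop}
\begin{proof}
See the appendix.
\end{proof}

Since $\theta$ is proportional to sequence length, part (ii) gives polynomial mixing for typical data once the sequences are polynomially long.
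Part (iii) shows that some relation between $\theta$ and $M$ is necessary.
Its bottleneck lies between two rankings of one tree, in contrast to the bottlenecks between unranked topologies in \cite{MV05}.

\section{The finite sites model}\label{fsm}

Now each site in a finite set $S$ mutates at rate $\theta/(2|S|)$ according to an irreducible stochastic matrix on a finite alphabet with at least two letters.
The type of the root is drawn from the stationary law, and the data are the sequences at the leaves.
All ranked topologies are possible.
The posterior need not be log-concave in a cell, but Theorem \ref{thm_conv} still applies.

\begin{prop}\label{prop_fsm}
For every data set, and for fixed or unknown $\theta$, the zig-zag process converges in total variation to the finite sites posterior from almost every initial state.
\end{prop}
\begin{proof}
See the appendix.
\end{proof}

\section{Discussion}\label{discussion}

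We have reduced the long-time behavior of the zig-zag process on a hybrid space to that of a weighted graph, although the discrete variable is not in general a Markov chain.
For the design of samplers, this means that refreshment is not needed for convergence under \eqref{nondeg}.
Under (A1)--(A3), it also means that boundary kernels can be compared, up to polynomial factors, by the amounts of flux they route between cells.

We have not tried to optimize the exponents in Theorem \ref{thm_mix}, and the bounds are too large to set run lengths.
They require a warm start, and are polynomial rather than logarithmic in $1/\varepsilon$.
Our quantitative results for trees also leave out unknown mutation rates and the finite sites model.
Finally, we do not know whether the infinite sites sampler mixes rapidly for typical data when $\theta$ is bounded and $n$ grows.
By Proposition \ref{prop_mix}(i), that is now a question about the conductance of an explicit graph.

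\section*{Appendix}

We write $\varphi_s(m,x,v) := (m, x+sv, v)$.
A chord is a maximal segment of this flow inside a cell.
It is \emph{regular} if its finite endpoints lie in $\Gamma^{\pm}$ and $|\nabla \pi|$ is integrable along it near them.
By the area formula, the map $(z,s) \mapsto \varphi_{\mp s} z$ from $\Gamma^{\pm}$ into the cell has Jacobian $|v \cdot \n|$, and the map between the two ends of bounded chords preserves $|v \cdot \n| \, \rmd \sigma$.
The area formula and Fubini's theorem also show that $\tpi$ and $\nu^{\pm}$ are carried by regular chords and their endpoints.

\begin{proof}[Proof of Theorem \ref{thm_conv}(i)]
Let $\lambda^*(z) := \sum_i \lambda_i(F_i z)$.
Since $\lambda - \lambda^* = - v \cdot \nabla \log \pi$, along any chord we have
\begin{equation}\label{reverse}
\tpi(\varphi_{-s} z) \, e^{ - \int_0^s \lambda(\varphi_{-a} z) \rmd a } = \tpi(z) G_z(s), \qquad G_z(s) := e^{ - \int_0^s \lambda^*(\varphi_{-a} z) \rmd a } .
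\end{equation}
This extends to those endpoints of regular chords at which $\pi > 0$.
It also shows that an exit point with $\pi = 0$ is never reached, and that $G_z$ tends to zero at an entrance point with $\pi = 0$.
If $\tau \in (0,\infty]$ is the time from the entrance of the chord to $z$, then
\begin{equation}\label{three}
1 = G_z(t) \mathbf{1}_{\{ t < \tau \}} + \int_0^{t \wedge \tau} \lambda^*(\varphi_{-s} z) G_z(s) \, \rmd s + G_z(\tau) \mathbf{1}_{\{ \tau \leq t \}} .
\end{equation}
Let $S_t$ be the kernel of the process killed at its first event, and let $\beta^- := \lambda^* \tpi + \nu^-$.
Multiplying \eqref{three} by $\tpi(\rmd z)$, applying \eqref{reverse}, and changing variables gives
\begin{equation}\label{occupation}
\tpi = \tpi S_t + \int_0^t \beta^- S_s \, \rmd s .
\end{equation}
Describe an event by its type and the state just before it.
Let $\beta^+$ be the measure on events which equals $\lambda_i \tpi$ for flips of $v_i$ and $\nu^+$ for boundary jumps, so that its mass is $\Lambda$.
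Let the kernel $V$ send a time and a state to the time and description of the next event.
Then
\begin{equation}\label{renewal}
\rmd t \otimes \beta^+ = ( \delta_0 \otimes \tpi ) V + ( \rmd t \otimes \beta^- ) V \qquad \text{on } t > 0 .
\end{equation}
For flips this is \eqref{occupation} multiplied by $\lambda_i$.
For boundary jumps it follows in the same way as \eqref{occupation}, on multiplying \eqref{three} by $\rmd t \, \nu^+(\rmd z)$.

Suppose \eqref{balance} holds.
If $J$ sends an event to the state just after it, then $\beta^+ J = \beta^-$.
Start from $\tpi$, and let $e_k$ be the possibly defective law of the time and description of the $k$th event.
We have $e_1 = (\delta_0 \otimes \tpi) V$ and $e_{k+1} = e_k J V$, so \eqref{renewal} and induction give $e := \sum_k e_k \leq \rmd t \otimes \beta^+$.
Thus the expected number of events by time $t$ is at most $\Lambda t$.
Moreover $eJ \leq \rmd t \otimes \beta^-$, so the process almost surely stays on regular chords, enters them only where $\pi > 0$, and can be killed only by explosion.
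Decomposing at the last event and using \eqref{occupation} gives $\tpi P_t \leq \tpi$.
Without explosion both sides have mass one, and so they agree.
Since holding times from $\beta^-$-almost every state are positive, equality for all $t$ also forces
\begin{equation}\label{intensity}
e = \rmd t \otimes \beta^+ .
\end{equation}

Conversely, let $\tpi$ be stationary, so that there is no killing.
The mean measure $e$ of events then equals $\rmd t \otimes \lambda_i \tpi$ for flips, and $\rmd t \otimes \chi$ for boundary jumps, for some measure $\chi$.
Comparing the decomposition at the last event with \eqref{occupation} yields $\int_0^t \chi Q S_s \, \rmd s = \int_0^t \nu^- S_s \, \rmd s$.
A state determines the entrance of its chord, and holding times are positive almost everywhere under both $\chi Q$ and $\nu^-$.
Hence $\chi Q = \nu^-$.
Now $e = e_1 + eJV$ and \eqref{renewal} give $\chi = \nu^+$, which proves \eqref{balance}.
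\end{proof}

From now on $\tpi$ is stationary.
Fix a measurable $f$ with values in $[0,1]$, and put $u_t := P_t f$, extended to $\Gamma^+$ by $u_t := Q u_t$.
Conditioning on the first event shows that $s \mapsto u_{t-s}(\varphi_s z)$ is absolutely continuous along regular chords, up to endpoints with $\pi > 0$, and that
\begin{equation}\label{backward}
\frac{\rmd}{\rmd s} u_{t-s}(\varphi_s z) = - \sum_i ( \lambda_i \, \Delta_i u_{t-s} )(\varphi_s z), \qquad \Delta_i u := u \circ F_i - u .
\end{equation}
Below, $I_1 \subset I_2 \subset I_3$ are concentric time intervals of lengths $\ell$, $3\ell$, and $5\ell$.
We write $\tpi_m$ and $\nu_m^{\pm}$ for the restrictions of $\tpi$ and $\nu^{\pm}$ to cell $m$, divided by $\pi(m)$, and set
\begin{equation*}
D_m := \frac{1}{\ell} \int_{I_3} \! \int \sum_i \lambda_i ( \Delta_i u_t )^2 \, \rmd \tpi_m \, \rmd t, \qquad
D_{\partial} := \frac{1}{\ell} \int_{I_3} \! \int ( u_t(z') - u_t(z) )^2 \, \rmd \nu \, \rmd t .
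\end{equation*}

\begin{lem}\label{lem_window}
For $T \geq 10 \ell$, one can choose $I_3 \subset [0,T]$ so that $\sum_m \pi(m) D_m + D_{\partial} \leq 3/T$.
\end{lem}
\begin{proof}
Start from $\tpi$.
The martingale $( u_{T-s}(Z_s) )_{s \leq T}$ takes values in $[0,1]$, so the expected sum of its squared jumps is at most $1/4$.
By \eqref{backward} it jumps only at events.
By \eqref{intensity}, the events with $T - s \in I_3$ contribute $\ell ( \sum_m \pi(m) D_m + D_{\partial} )$ to that expectation.
There are at least $T/(10\ell)$ non-overlapping choices of $I_3$.
\end{proof}

The next lemma concerns a single cell $m$, and does not involve $Q$.
It uses a radius $r \leq \ell/2$ and two weights.
\begin{itemize}
\item The interior weight $\rho \geq 0$ is such that, whenever $\rho(x) > 0$, the cube $x + [-2r,2r]^d$ lies in $\Omega_m$ and $\pi_m \geq \rho(x)$ on it.
Put $\omega := 1 - \int \rho$.
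Let $\alpha$ be such that $\int | \psi - \psi_{\rho} | \rho \leq \alpha \int | \nabla \psi | \rho$ for bounded Lipschitz $\psi$, where $\psi_{\rho}$ is the $\rho$-weighted mean.
\item The boundary weight $p$ maps $\Gamma^+ \cup \Gamma^-$ to $[0,1]$.
Whenever $z \in \Gamma^{\pm}$ and $p(z) > 0$, the segment $\{ \varphi_{\mp s} z : 0 < s < \ell \}$ lies in the cell and $\tpi \geq p(z) \tpi(z)$ on it.
\end{itemize}
Let $\Sigma$ be the set of states in these cubes and segments, and suppose that $\Lambda_0 := \int_{\Sigma} \lambda \, \rmd \tpi_m$ is finite.

\begin{lem}\label{lem_cell}
Let $h_t := \vartheta(u_t)$, where $\vartheta : \R \to [0,1]$ has Lipschitz constant at most $1/\xi$, and put
\begin{equation*}
D := \frac{D_m}{\xi^2}, \qquad \cE(c) := \frac{1}{\ell} \int_{I_2} \! \int | h_t - c | \, \rmd \tpi_m \, \rmd t .
\end{equation*}
Then for every $\delta > 0$,
\begin{equation}\label{bulk}
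\min_{c \in [0,1]} \cE(c) \leq 3 \omega + \frac{C d ( \alpha + \ell )}{r} \Big( \zeta_m(\delta) + \sqrt{D/\delta} + r \sqrt{\Lambda_0 D} \Big),
\end{equation}
and for every $c$,
\begin{equation}\label{trace}
\frac{1}{\ell} \int_{I_1} \! \int | h_t - c | \, p \, \rmd \nu_m^{\pm} \, \rmd t \leq \frac{\cE(c)}{\ell} + \sqrt{5 \Lambda_0 D} .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{backward}, the derivative of $h$ in the space-time direction $(-1,v)$ is bounded on $\Sigma$ by $g := \xi^{-1} \mathbf{1}_{\Sigma} \sum_i \lambda_i | \Delta_i u |$.
The Cauchy--Schwarz inequality gives
\begin{equation}\label{g_bound}
\frac{1}{\ell} \int_{I_3} \! \int g_t \, \rmd \tpi_m \, \rmd t \leq \sqrt{5 \Lambda_0 D} .
\end{equation}
For $t \in I_1$ and $\nu^{\pm}$-almost every $z$ with $p(z) > 0$,
\begin{equation*}
| h_t(z) - c | \leq \int_0^{\ell} \Big( \frac{1}{\ell} | h_{t \pm s} - c | + g_{t \pm s} \Big)( \varphi_{\mp s} z ) \, \rmd s .
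\end{equation*}
The image of $p(z) \nu_m^{\pm}(\rmd z) \, \rmd s$ under $(z,s) \mapsto \varphi_{\mp s} z$ is at most $\tpi_m$, so integrating proves \eqref{trace}.

For \eqref{bulk}, let $\bbE_v$ denote the uniform average over $v$, and let $\bar{h} := \bbE_v h$, extended by zero outside the cell.
Since $(\Delta_i h)^2$ does not depend on $v_i$, we have $\bbE_v [ \lambda_i (\Delta_i h)^2 ] = \frac12 | \partial_i \log \pi | \, \bbE_v (\Delta_i h)^2$.
Where $\min_i | \partial_i \log \pi | \geq \delta$, the Poincar\'e inequality on $\{-1,1\}^d$ therefore gives
\begin{equation}\label{cube}
\bbE_v ( h - \bar{h} )^2 \leq \frac14 \sum_i \bbE_v ( \Delta_i h )^2 \leq \frac{1}{2\delta} \bbE_v \sum_i \lambda_i ( \Delta_i h )^2 .
\end{equation}
For each $v$ define
\begin{equation*}
b_v := \frac{1}{\ell} \int_{I_3} \! \int \big( 2 | h_t(x,v) - \bar{h}_t(x) | + r g_t(x,v) \big) \pi_m(x) \, \rmd x \, \rmd t, \qquad b := \bbE_v b_v .
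\end{equation*}
By \eqref{g_bound} and \eqref{cube}, $b \leq C ( \zeta_m(\delta) + \sqrt{D/\delta} + r \sqrt{\Lambda_0 D} )$.

For a function $\psi(t,x)$ put $[\psi] := \ell^{-1} \int_{I_2} \int |\psi| \rho \, \rmd x \, \rmd t$, and let $\bar{h}^y := \bar{h}( \cdot + y )$ for $y \in \R^{d+1}$.
Suppose that $y, y' \in [-2r,2r]^{d+1}$ and $y' - y = s(-1,v)$ with $|s| \leq r$.
Replace $\bar{h}$ by $h(\cdot,v)$ at both ends, and integrate $g$ along the segment between them.
Since $\pi_m \geq \rho(x)$ on that segment, we obtain $[ \bar{h}^y - \bar{h}^{y'} ] \leq b_v$.

Now let $y, y' \in [-r,r]^{d+1}$ differ in one coordinate.
For any $v$, their difference has the form $s(-1,v) - s(-1,F_i v)$ if that coordinate is $x_i$, and $s(-1,v) + s(-1,-v)$ if it is time, with $|s| \leq r$.
Applying the previous bound twice and averaging over $v$ gives $[ \bar{h}^y - \bar{h}^{y'} ] \leq 2b$.

Let $U$ be the average of $\bar{h}^y$ over $y \in [-r,r]^{d+1}$.
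It is Lipschitz, and each partial derivative is $1/(2r)$ times an average of differences between opposite faces of this cube.
Hence
\begin{equation*}
[ U - \bar{h} ] \leq 2(d+1) b, \qquad [ \partial_t U ] \leq b/r, \qquad [ \nabla_x U ] \leq d b / r .
\end{equation*}
Let $c_t$ be the $\rho$-weighted mean of $U(t,\cdot)$, and let $c$ be its value at the midpoint of $I_2$.
Then $[ U - c_t ] \leq \alpha d b / r$ and $[ c_t - c ] \leq 3 \ell [ \partial_t U ] \leq 3 \ell b / r$.
Finally $\cE(c) \leq b/2 + 3\omega + [ \bar{h} - c ]$, and \eqref{bulk} follows because $\ell / r \geq 2$.
\end{proof}

We will pass from the window to time $T$ as follows.
Since $P_t$ contracts $L^1(\tpi)$, for any constant $c_*$ and any probability measure $\mu \leq H \tpi$ we have
\begin{equation}\label{final}
\frac{1}{H} | \mu P_T f - \tpi f | \leq \| u_T - c_* \|_{L^1(\tpi)} \leq \frac{1}{3\ell} \int_{I_2} \| u_t - c_* \|_{L^1(\tpi)} \, \rmd t .
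\end{equation}
In both theorems, $c(m) \in [0,1]$ will be a median of $u$ under $\rmd t \otimes \tpi_m$, with $t$ restricted to $I_2$.

\begin{proof}[Proof of Theorem \ref{thm_conv}(ii)]
By \eqref{intensity}, the stationary process never moves between components of the flux graph, so we may assume that there is only one.
Fix a finite, connected $\F_0 \subseteq \F$.
For $\nu^{\pm}$-almost every $z$, the density is bounded away from zero and $\lambda \tpi$ is integrable on a short piece of the chord next to $z$.
Hence, for small enough $\ell$, we can choose a boundary weight $p$ such that $\int p \, \rmd \nu^+ < \infty$, the integral of $\lambda \, \rmd \tpi$ over its segments is finite, and $p(z)p(z')$ has positive $\nu$-integral over each pair of cells $m, j \in \F_0$ with $q(m,j) > 0$.
Fix such $\ell$ and $p$.

Let $T \to \infty$, allow $f$ to depend on $T$, and choose windows by Lemma \ref{lem_window}.
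Then $D_{\partial} \to 0$ and $D_m \to 0$ for each $m$.
Apply Lemma \ref{lem_cell} with $h = u$ to a cell $m \in \F_0$.
Let $O$ be a bounded, connected Lipschitz domain with closure in $\Omega_m$, and take $\rho(x) = \mathbf{1}_O(x) \inf_{\| y \|_{\infty} \leq 2r} \pi_m(x+y)$.
For small $r$ this is bounded above and away from zero on $O$, so $\alpha$ and $\Lambda_0$ are finite.
We can make $\omega$ arbitrarily small through the choice of $O$ and $r$, and $\zeta_m(\delta) \to 0$ as $\delta \to 0$ by \eqref{nondeg}.
A median minimizes $\cE$, so letting $T \to \infty$, then $\delta \to 0$, and then $\omega \to 0$ in \eqref{bulk} shows that $\cE(c(m)) \to 0$.

For $m, j \in \F_0$ with $q(m,j) > 0$, integrate
\begin{equation}\label{triangle}
| c(m) - c(j) | \leq | c(m) - u_t(z) | + | u_t(z) - u_t(z') | + | u_t(z') - c(j) |
\end{equation}
against $p(z) p(z') \, \rmd \nu \, \rmd t$ over these two cells and $t \in I_1$.
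By \eqref{trace} and $D_{\partial} \to 0$, we get $c(m) - c(j) \to 0$.
As $\F_0$ is connected, \eqref{final} with $c_* = c(m_0)$ for some $m_0 \in \F_0$ gives $\limsup \| u_T - c_* \|_{L^1(\tpi)} \leq 1 - \pi(\F_0)$.
Letting $\F_0$ increase to $\F$ proves that
\begin{equation}\label{uniform}
\sup_{0 \leq f \leq 1} \| P_T f - \tpi f \|_{L^1(\tpi)} \to 0 .
\end{equation}
Thus $\mu P_T \to \tpi$ in total variation when $\rmd \mu / \rmd \tpi$ is bounded, and by approximation whenever $\mu \ll \tpi$.

It remains to treat point masses.
Let $w(z)$ be the decreasing limit of $\| P_t(z,\cdot) - \tpi \|_{\mathrm{TV}}$, with killed paths sent to a cemetery state.
Then $w \leq P_t w$, with equality almost everywhere by stationarity.
By \eqref{uniform}, $w$ equals a constant $w_0$ almost everywhere.
By \eqref{nondeg} and continuity, there are a ball and a velocity $v$ such that $v_i \partial_i \log \pi < 0$ on the ball for every $i$.
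Start at $z = (m,x,v)$ with $x$ near its center, and let $t$ be small.
With some probability $a(z) > 0$, each coordinate flips exactly once by time $t$.
The flip times $s_i$ have a joint density and the final position has entries $x_i + v_i(2 s_i - t)$, so this part of $P_t(z,\cdot)$ is absolutely continuous.
For almost every $z$, the rest is carried by $\{ w = w_0 \}$.
Hence $w_0 \leq ( 1 - a(z) ) w_0$ for some such $z$, and $w_0 = 0$.
\end{proof}

For Theorem \ref{thm_mix} we use two facts about log-concave functions.
Their marginals are log-concave \cite{Pre73}.
Also, by \cite{KLS95, Bob99}, a log-concave probability density $\rho$ whose covariance matrix has trace $s^2$ satisfies
\begin{equation}\label{cheeger}
\int | \psi - \operatorname{med}_{\rho} \psi | \, \rho \leq C s \int | \nabla \psi | \, \rho
\end{equation}
for locally Lipschitz $\psi$, and by approximation for $\psi$ of bounded variation.
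Replacing the median with the mean costs a factor of two.

\begin{lem}\label{lem_weights}
Suppose that \textup{(A1)} and \textup{(A2)} hold with $B = 1$, and that $r \leq 1/4$.
Then the weights in Lemma \ref{lem_cell} can be chosen so that
\begin{equation*}
\omega \leq 2r, \qquad \alpha \leq C L, \qquad \Lambda_0 \leq \frac12, \qquad \int (1-p) \, \rmd \nu_m^{\pm} \leq \frac{\ell}{4} .
\end{equation*}
\end{lem}
\begin{proof}
The bound on $\Lambda_0$ is immediate from (A2).
Extend $\pi_m$ by zero.
It is unimodal on every line, so its total variation on the line is twice its supremum.

Let $\rho(x) := \inf_{\| y \|_{\infty} \leq 2r} \pi_m(x+y)$, which is log-concave.
Its superlevel sets are obtained from those of $\pi_m$ by shortening all chords parallel to the $i$th axis by $4r$, for each $i$ in turn.
Step $i$ removes at most $4r$ times the volume of the projection of the original set along that axis.
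Integrating over levels and using (A2),
\begin{equation*}
\omega \leq 4r \sum_i \int \sup_{x_i} \pi_m \, \rmd x_{-i} \leq 2r .
\end{equation*}
Thus $\rho / \int \rho \leq 2 \pi_m$, and (A1) and \eqref{cheeger} give $\alpha \leq CL$.

Let $p$ be the largest admissible boundary weight, and fix $v$.
Measure lines of direction $v$ by $|v|$ times Lebesgue measure on $v^{\perp}$.
Let $W(s)$ be the measure of the pairs of a line and a level $y > 0$ such that motion at velocity $v$ along the line spends time more than $s$ in $\{ \pi_m > y \}$.
Then $W(0) \leq 1/2$ by (A2), and
\begin{equation*}
Y(s) := \int_s^{\infty} W(a) \, \rmd a = \int \min \{ \pi_m(x), \pi_m(x+sv) \} \, \rmd x .
\end{equation*}
This is a marginal of a log-concave function, and $Y(0) = 1$.
Hence $W/Y$ is non-decreasing where $Y > 0$, so $W(\ell) \geq W(0) Y(\ell) \geq W(0) ( 1 - \ell W(0) )$.
It follows that $W(0) - W(\ell) \leq \ell/4$.

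If $z = (m,x,v) \in \Gamma^{\pm}$ and $p(z) \pi_m(x) < y < \pi_m(x)$, then the line through $x$ spends a time in $(0,\ell]$ above level $y$.
By convexity, each line has at most one entrance and one exit.
Therefore the integral of $(1-p) \pi_m |v \cdot \n| \, \rmd \sigma$ over the entrances, or over the exits, is at most $W(0) - W(\ell)$.
Averaging over $v$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_mix}]
Since $\Lambda \leq B/2$, Theorem \ref{thm_conv}(i) shows that $\tpi$ is stationary.
For the lower bound, start from $\tpi( \cdot \mid A ) \leq H \tpi$, where $1/H \leq \pi(A) \leq 1/2$.
By \eqref{intensity}, the probability of leaving $A$ by time $t$ is at most $t \sum_{m \in A, j \notin A} q(m,j) / \pi(A)$.
It must be at least $1/4$ for the distance to $\tpi$ to be at most $\varepsilon$.

For the upper bounds, multiply space and time by $B$.
This replaces $(B, L, q, \tmix)$ by $(1, BL, q/B, B \tmix)$, so we may assume that $B = 1 \leq L$.
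By (A2) and \eqref{balance},
\begin{equation}\label{degree}
\sum_j q(m,j) \leq \frac{\pi(m)}{2}, \qquad \sum_m q(m,j) \leq \frac{\pi(j)}{2} .
\end{equation}
For $\eta \in (0,1/2]$, to be chosen later, set
\begin{equation*}
\ell := \eta, \qquad r := \eta^2, \qquad \delta := \frac{\eta^4}{d L^2}, \qquad K := \frac{d^3 L^4}{\eta^{12}} .
\end{equation*}
Let $T \geq K$, choose a window by Lemma \ref{lem_window}, and define $\xi_m > 0$ by $\xi_m^2 := K ( D_m + 1/T )$.
Then $\sum_m \pi(m) \xi_m^2 \leq 4K/T$.

\emph{Step 1: $u$ is mostly within $\xi_m$ of $c(m)$.}
Apply Lemmas \ref{lem_cell} and \ref{lem_weights} in cell $m$ to each of the two truncations
\begin{equation*}
h = \min \{ 1, ( u - c(m) )^+ / \xi_m \} \qquad \text{and} \qquad h = \min \{ 1, ( c(m) - u )^+ / \xi_m \} .
\end{equation*}
Here $D \leq 1/K$.
Using (A3), each of the three terms in the last bracket of \eqref{bulk} is at most $\eta^4/(dL)$, so $\cE(c) \leq C \eta^2$ for some $c \in [0,1]$.
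As $c(m)$ is a median, $h$ vanishes on a set of at least half the total measure, and so $3c/2 \leq \cE(c)$.
Hence $\cE(0) \leq C \eta^2$.
By \eqref{trace} and Lemma \ref{lem_weights}, we also get $\ell^{-1} \int_{I_1} \int h_t \, \rmd \nu_m^{\pm} \, \rmd t \leq C \eta$.

Call a time and a state in cell $m$ \emph{bad} if $| u_t(z) - c(m) | \geq \xi_m$, in which case one of the truncations equals one.
Bad points thus have time-averaged measure at most $C \eta^2$ under $\tpi_m$ on $I_2$, and at most $C \eta$ under $\nu_m^{\pm}$ on $I_1$.
In particular, \eqref{final} gives
\begin{equation}\label{reduction}
\frac{1}{H} | \mu P_T f - \tpi f | \leq C \eta^2 + 2 \sqrt{K/T} + \sum_m \pi(m) | c(m) - c_* | .
\end{equation}

\emph{Step 2: $c$ varies little across most of the flux.}
Let $q'(m,j)$ be the average over $t \in I_1$ of the $\nu$-measure of those pairs $(z,z')$ from cell $m$ to cell $j$ of which neither member is bad.
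By Step 1 and \eqref{balance},
\begin{equation}\label{loss}
0 \leq ( q - q' )(m,j) \leq C \eta ( \pi(m) + \pi(j) ), \qquad \sum_{m,j} ( q - q' )(m,j) \leq C \eta .
\end{equation}
Squaring \eqref{triangle}, integrating over these pairs, and using \eqref{degree},
\begin{equation}\label{energy}
\sum_{m,j} q'(m,j) ( c(m) - c(j) )^2 \leq 3 \sum_{m,j} q(m,j) ( \xi_m^2 + \xi_j^2 ) + 3 D_{\partial} \leq \frac{CK}{T} .
\end{equation}

\emph{Step 3: proof of \eqref{mix_phi}.}
Let $s := \varepsilon/(2H)$ and $T := K/\eta^2$, and assume $\Phi(s) > 0$.
By \eqref{degree}, \eqref{loss}, \eqref{energy}, and the Cauchy--Schwarz inequality, $\sum_{m,j} q(m,j) | c(m) - c(j) | \leq C \eta$.
Every $A$ with $\pi(A) \leq 1/2$ satisfies
\begin{equation*}
\pi(A) \leq s + \frac{1}{\Phi(s)} \sum_{m \in A, \, j \notin A} q(m,j) .
\end{equation*}
Let $c_*$ be a median of $c$ under $\pi$.
Apply the last inequality to $A = \{ c > a \}$ for $a > c_*$ and to $A = \{ c \leq a \}$ for $a < c_*$, and integrate over $a \in [0,1]$.
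The result is $\sum_m \pi(m) | c(m) - c_* | \leq s + C \eta / \Phi(s)$.
The right side of \eqref{reduction} is therefore at most $s + C \eta ( 1 + 1/\Phi(s) )$.
This is at most $\varepsilon/H$ when $\eta$ is a small universal multiple of $s / ( 1 + 1/\Phi(s) )$.
As $T = d^3 L^4 \eta^{-14}$ does not depend on $f$ or $\mu$, we obtain \eqref{mix_phi}.

\emph{Step 4: proof of \eqref{mix_gap}.}
Let $\eta$ be a small universal multiple of $\kappa \sqrt{\varepsilon/H}$.
Then the first term on the right of \eqref{reduction} is at most $\varepsilon/(2H)$, and \eqref{loss} gives $q' \geq q/2$ on thick pairs.
By \eqref{energy}, $\Var_{\pi}(c) \leq C K / ( \gamma_{\kappa} T )$.
Take $c_*$ to be the mean of $c$, and note that $\gamma_{\kappa} \leq 1$ by \eqref{degree}.
The other two terms of \eqref{reduction} sum to at most $\varepsilon/(2H)$ when $T = C K (H/\varepsilon)^2 / \gamma_{\kappa}$, which proves \eqref{mix_gap}.
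\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_ism}]
If a face collapses an edge with mutations, then \eqref{ism_post} vanishes on it and it carries no flux.
On any other face, all adjacent topologies are consistent with the data, and the density is positive and continuous.
Hence \eqref{balance} holds.
The negative partial derivatives of $\log \pi$ are bounded above on bounded sets, so there is no explosion by Section \ref{embedding}, and $\tpi$ is stationary.

As a function of $x_i$,
\begin{equation}\label{ism_grad}
\partial_i \log \pi = y_i(x_i) - a_i, \qquad y_i(x_i) := \sum_{e \text{ spanning epoch } i} \frac{m_e}{x_i + b_e},
\end{equation}
where the $b_e \geq 0$ depend only on the other coordinates.
This is either strictly decreasing or a non-zero constant.
For each $\theta$, the derivative $\partial_{\theta} \log \pi$ is a non-constant affine function of $x$.
Fubini's theorem gives \eqref{nondeg}.

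Any two rankings of one unranked topology are linked by swaps of consecutive ranks.
The consistent unranked topologies are the binary refinements of the tree whose internal edges are those marked by mutations.
Applying connectivity under nearest neighbor interchanges \cite{Rob71} at each multifurcation, any two of them are linked by interchanges across edges without mutations.
Each such interchange occurs at a face, because the two ends of an internal edge have consecutive ranks in some ranking.
All these faces carry positive flux.
So the flux graph is connected, and Theorem \ref{thm_conv}(ii) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_mix}]
(i) Each $l_e$ is linear in $x$, so $\pi_m$ is log-concave.
By homogeneity, $\sum_i a_i x_i$ has the Gamma law with shape $M+n-1$ and rate one.
Since $a_i \geq 1$, we get $\bbE |x|^2 \leq (M+n)^2$, which gives (A1).

By \eqref{ism_grad}, $-\partial_i \pi \leq a_i \pi$.
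The conditional density of $x_i$ given the other coordinates is thus at most $a_i$.
Being unimodal, it has total variation at most $2 a_i \leq 2(1+\theta)$, including any jump at zero.
This gives (A2).

For (A3) we may assume that $\delta \leq 1/2$.
The Cauchy--Schwarz inequality gives $y_i^2 \leq M |y_i'|$.
On the interval where $| y_i - a_i | < \delta$ we have $y_i \geq a_i/2$, so its length is at most $8 M \delta / a_i^2$.
Its conditional probability is at most $8 M \delta$, and a union bound over $i$ gives (A3).

(ii) For resolved data, the heights $h = (h_w)$ of the internal nodes $w$ provide coordinates in which the cells fit together into one convex cone.
The posterior is proportional to $\psi e^{-W}$, where $\psi$ is the log-concave probability density on this cone and $W$ is the function given by
\begin{equation*}
\psi(h) \propto \prod_e l_e^{m_e} e^{ - \theta l_e / 2 }, \qquad W(h) := \sum_i \binom{k_i}{2} t_i = \sum_i (n-i) h_{(i)} .
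\end{equation*}
Here $h_{(i)}$ is the $i$th smallest height, so $| \nabla W | \leq n^{3/2}$.

Each factor of $\psi$, together with the constraint $l_e > 0$, is a log-concave function of one height or of a difference of two.
Hence $\psi(h \vee h') \psi(h \wedge h') \geq \psi(h) \psi(h')$, and by the FKG inequality for densities \cite{KR80} the heights are non-negatively correlated under $\psi$.
The total length $\sum_e l_e = h_{\mathrm{root}} + \sum_w h_w$ has the Gamma law with shape $M+n-1$ and rate $\theta/2$.
Therefore
\begin{equation*}
\sum_w \Var_{\psi}(h_w) \leq \Var_{\psi} \Big( \sum_e l_e \Big) \leq \frac{4(M+n)}{\theta^2} .
\end{equation*}
For large enough $C_0$, it follows that $\psi$ satisfies \eqref{cheeger} with constant $1/(2 n^{3/2})$.

Let $A$ be a union of cells with $\pi(A) \leq 1/2$, and let $\operatorname{Per}(A)$ be the surface integral of the posterior density, in height coordinates, over the boundary of $A$ inside the cone.
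Let $A'$ be whichever of $A$ and its complement has $\psi$-mass at most $1/2$.
Zero is a median of $\mathbf{1}_{A'} e^{-W}$ under $\psi$, so \eqref{cheeger} gives
\begin{equation*}
\pi(A') \leq \frac{ \operatorname{Per}(A) + n^{3/2} \pi(A') }{ 2 n^{3/2} } .
\end{equation*}
Thus $\operatorname{Per}(A) \geq n^{3/2} \pi(A') \geq n^{3/2} \pi(A)$.
The boundary consists of faces $t_i = 0$ at which two ranks are swapped.
On such a face, surface measure in height coordinates is $\sqrt{2} \, \rmd t_{-i}$, the coordinate $t_i$ has speed $1/\binom{k_i}{2}$, and half of the velocities point outward.
The flux out of $A$ is therefore at least $\operatorname{Per}(A) / ( \sqrt{2} n^2 )$, and $\Phi(s) \geq (2n)^{-1/2}$.
Since $M \leq \theta^2$, part (i) and \eqref{mix_phi} give the bound on $\tmix$.

Under the model, the edge above merger $i-1$ has length at least $t_i$.
It is free of mutations with probability at most $\bbE e^{ - \theta t_i / 2 } \leq n^2/\theta$, so the data fail to be resolved with probability at most $n^3/\theta$.
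Also $\bbE M = \theta \sum_{i=1}^{n-1} 1/i$, and Markov's inequality handles the condition on $M$.

(iii) Take the tree with cherries $\{1,2\}$ and $\{3,4\}$, and put $k$ mutations on each of its six edges.
There are two rankings, each of mass $1/2$ by symmetry.
Write the ordered heights as $k h_1 \leq k h_2 < k h_3$.
In either cell the density is proportional to $e^{k \Psi(h)}$, where
\begin{equation*}
\Psi(h) := \log \big( h_1^2 h_2^2 (h_3 - h_1)(h_3 - h_2) \big) - \Big( 3 + \frac{\theta}{2} \Big) h_1 - \Big( 2 + \frac{\theta}{2} \Big) h_2 - (1+\theta) h_3 .
\end{equation*}
All flux between the cells crosses the face $h_1 = h_2$, on which $\Psi$ attains a maximum.
At every point of this face, the derivative of $\Psi$ in the inward direction $(-1,1,0)$ equals one.
So the maximum over the cell exceeds that over the face by some $\Delta > 0$.
Laplace's method gives $\Phi(1/2) = \exp( - k \Delta + o(k) )$, and the lower bound in \eqref{mix_phi} applies.
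\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_fsm}]
In each cell, the likelihood is an analytic function $\mathcal{L}(y) \leq 1$ of $y = \theta t$.
It is continuous across faces and positive when $t_1 > 0$.
Hence \eqref{balance} holds, and the flux graph is connected as in the proof of Proposition \ref{prop_ism}.
Expanding over the numbers of mutations shows that $\mathcal{L}(y) \exp( \sum_i k_i y_i / 2 )$ is a power series with non-negative coefficients.
Thus $- \partial_{y_i} \log \mathcal{L} \leq k_i/2$, and there is no explosion by Section \ref{embedding}.

For each $\theta$, every partial derivative of $\log \pi$ is analytic in $t$.
To verify \eqref{nondeg}, it suffices to show that none of them vanishes identically in $t$.
If the derivative in $t_i$ did, then $\mathcal{L}$ would grow exponentially in $t_i$.
If the derivative in $\theta$ did, then $y \cdot \nabla \log \mathcal{L}(y)$ would be constant, and $s \mapsto \mathcal{L}(sy)$ would be a multiple of a power of $s$.
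But that function has distinct, finite limits at $s = 0$, where all leaves share one stationary sequence, and at $s = \infty$, where their sequences are independent.
Theorem \ref{thm_conv}(ii) now gives the result.
\end{proof}

\end{document}
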